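# Nearly Optimal Batch Learning for Every Convex Regularizer Using Dilated Forward-Backward Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex loss, accessed through values and subgradients, plus a known convex regularizer. The convergence theorem of Duchi and Singer (2009) gives an $O(1/\varepsilon^2)$ bound that ignores the shape of the regularizer. Under the same assumptions, we replace this bound with a combinatorial dimension of the regularizer. For Lipschitz losses we prove a matching lower bound for all deterministic methods. Both bounds hold for every convex regularizer. They agree up to constant changes in the Lipschitz constant and radius, and up to logarithmic factors that do not involve the ambient dimension. They cover the whole range of rates from $1/\sqrt T$ to polylogarithmic complexity. For example, the optimal dimension-free rate with trace norm regularization is $1/T$, up to logarithms. The results count oracle calls, and we do not give an efficient implementation.

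**Keywords:** subgradient methods, regularization, oracle complexity, online learning, convex geometry

## 1. Introduction

We first fix notation. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. The orthogonal projection onto a subspace $E$ is $P_E$, and $V\ominus E=V\cap E^\perp$. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$.

Our subject is the minimization of
$$\phi(w)=f(w)+r(w),\tag{1}$$
where $f,r:\mathbb R^n\to\mathbb R_+$ are convex, $r(0)=0$, and $\phi$ attains its minimum $\phi^\star$ at a point $w^\star$ with $\|w^\star\|\le D$. The regularizer $r$ is known. A query at $w$ returns $f(w)$ and a subgradient. As in Duchi and Singer (2009), we assume
$$\|g\|^2\le Af(w)+G^2\qquad\text{for all }w\text{ and }g\in\partial f(w).\tag{2}$$
We do not need their corresponding assumption on $r$. Put
$$L(\delta)=\sqrt{G^2+A(\phi^\star+\delta)},\qquad N=L(\varepsilon)D/\varepsilon .$$
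The notation $\tilde O$ hides a factor $C\log^C(3+N)$, where $C$ is absolute.

Theorem 2 of Duchi and Singer analyzes forward-backward splitting (FOBOS). With a tuned step size, it shows that one of the first $O(1+N^2)$ iterates has error at most $\varepsilon$. In high dimension this is optimal for Lipschitz $f$ and $r=0$ (Nemirovski and Yudin, 1983). We ask what the optimal bound is for a given $r$.

Later work has improved the theorem in several directions. Duchi et al. (2010) and Xiao (2010) dispense with bounds on $\partial r$. Liu and Zhou (2024) and Vaidyan et al. (2026) give guarantees for the last iterate. For general nonsmooth problems, these results keep the order $1/\varepsilon^2$. Cutting-plane methods need only $O(n\log(3+N))$ queries, but depend on $n$. Rodomanov and Nesterov (2021) combine the subgradient and ellipsoid methods, and Gladin (2026) replaces $n$ by a dimension discovered during the run. For oracles that return only values, Dorn et al. (2026) prove lower bounds that depend on a known regularizer, and leave the sharp complexity for general regularizers open.

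The closest work concerns constrained problems. Srebro and Sridharan (2012) bound oracle complexity from below by the fat-shattering dimension. Bullins et al. (2026) obtain nearly optimal rates for $\ell_q$-Lipschitz losses on $\ell_p$ balls, including a nearly $1/T$ rate for Euclidean-Lipschitz losses on the $\ell_1$ ball. They use an online game controlled by the sequential fat-shattering dimension of Rakhlin et al. (2015). Martínez-Rubio and Guzmán (2026) give efficient algorithms for these rates. We know of no earlier matching bounds for an arbitrary regularizer.

In this paper we define a dimension $\Delta_r$ and a method, DIBOS, for DIlated forward-Backward Splitting. For $G$-Lipschitz losses the method makes $\tilde O(\Delta_r(G,D,\varepsilon))$ queries. Every deterministic method for the parameters $(4G,2D)$ needs that many, up to logarithms. Our online learning lemma is a variant of the idea of Bullins et al., and by itself it cannot give a rate faster than $1/T$. The new ingredients are a structural lemma for convex sets, a reduction that passes this barrier, and a lower bound in terms of trees.

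Sec. 2 defines the dimension and the method. Sec. 3 proves the convergence theorem and Sec. 4 the lower bound. Sec. 5 evaluates the dimension in examples. Two technical proofs are deferred to the appendices.

## 2. Shattered Trees and Dilated Forward-Backward Splitting

A *tree* of depth $k$ assigns a unit vector $a_t$ and a threshold $b_t$ to each sign string $(e_1,\dots,e_{t-1})$, $1\le t\le k$. Unless stated otherwise, the vectors along each path must be orthonormal. A set $K$ *shatters* the tree with margin $s$ if every $e\in\{\pm1\}^k$ has a witness $w\in K$ with
$$e_t(\langle a_t,w\rangle-b_t)\ge s\qquad(t=1,\dots,k).$$
Let $\tau(K,s)$ be the largest depth of such a tree. Define $\tau(K,s\mid E)$ in the same way, with all vectors orthogonal to $E$. This is an orthonormal version of the sequential fat-shattering dimension.

The *sections* of $r$ are the compact convex sets
$$K(g,\delta)=\Big\{w\in D\mathbb B:\ \langle g,w\rangle+r(w)\le\min_{D\mathbb B}\big(\langle g,\cdot\rangle+r\big)+\delta\Big\}.$$
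The dimension of the regularizer is
$$\Delta_r(G,D,\delta)=1+\max_{\|g\|\le G}\tau\big(K(g,\delta),\,\delta/G\big).\tag{3}$$

DIBOS works in phases, as level methods do (Lemaréchal et al., 1995). Each query gives an affine minorant $\ell_i(w)=f(w_i)+\langle g_i,w-w_i\rangle$. Put
$$U=\min_i\phi(w_i),\qquad B=\min_{D\mathbb B}\big(\max_i\ell_i+r\big),$$
so that $B\le\phi^\star\le U$. The first query is at $0$, after which $U-B\le\delta_0:=D\sqrt{G^2+Af(0)}$. We run one phase for each $\delta=\delta_0,\delta_0/2,\dots$ exceeding $\varepsilon$. A phase starts with $U-B\le\delta$ and aims to reach $U-B\le\delta/2$.

At the start of a phase, the minimax theorem gives a convex combination $\bar\ell$ of the $\ell_i$ with $\min_{D\mathbb B}(\bar\ell+r)=B$. Let $\bar g$ be its slope, and fix
$$\hat L=\sqrt{G^2+A(U+\delta)},\qquad \gamma=\delta/(6\hat L),$$
$$X=\{(w,v):\ w\in K(\bar g,\delta),\ r(w)\le\hat Lv\le\delta+2\hat LD\}.$$
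In each iteration a forward step proposes a point $x_t\in\mathbb R^{n+1}$. The backward step computes its projection $\tilde x_t=(w_t,v_t)$ onto $X$. We query $f$ at $w_t$ and report a unit vector $a_t$ to the forward step. This vector points along $x_t-\tilde x_t$ if $\|x_t-\tilde x_t\|\ge\gamma$, and along $(g_t,\hat L)$ otherwise.

The forward step uses the space dilation of Shor (1970). It runs in rescaled coordinates in which $X\subseteq R\mathbb B$. The scaling, a subspace $E$, a horizon $T$ and a number $\beta$ are specified in the proof of Lemma 4. Set
$$M_1=R^{-2}P_E+P_{E^\perp},\qquad Z=M_1^{1/2}X\times\{y\in\mathbb R^T:\|y\|_1\le T\}.$$
An online learner, provided by Lemma 3, supplies $z_t=(p_t,q_t)\in Z$. We propose
$$x_t=M_t^{-1}\Big(M_1^{1/2}p_t+\sum_{i<t}\big(\langle\hat a_i,x_i\rangle-q_{t,i}\big)\hat a_i\Big).\tag{4}$$
After receiving $a_t$ we update
$$\hat a_t=\frac{\beta a_t}{\langle a_t,M_t^{-1}a_t\rangle^{1/2}},\qquad M_{t+1}=M_t+\hat a_t\hat a_t^\top,\tag{5}$$
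and give the learner the vector
$$u_t=\beta^{-1}\Big(M_1^{1/2}M_t^{-1}\hat a_t,\ \big(-\langle\hat a_i,M_t^{-1}\hat a_t\rangle\big)_{i<t},\ 0,\dots,0\Big).\tag{6}$$
Since $M_t=M_1+\sum_{i<t}\hat a_i\hat a_i^\top$, we have $\|u_t\|=1$.

## 3. Convergence Analysis of DIBOS

An *expert* is a deterministic rule that reads vectors $a_1,a_2,\ldots\in\mathbb B$ and outputs a number after each one. Let $H_T(K,s)$ be the logarithm of the smallest size of a family of experts with the following property: for every $w\in K$ and every sequence $a_1,\dots,a_T$, some expert predicts all the numbers $\langle a_t,w\rangle$ to within $s$. This quantity does not depend on the ambient space. Adding predictions gives
$$H_T(K_1+K_2,s_1+s_2)\le H_T(K_1,s_1)+H_T(K_2,s_2).\tag{7}$$

The first lemma is proved in Appendix A. Part (b) adapts constructions of Littlestone (1988), Ben-David et al. (2009) and Rakhlin et al. (2015).

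**Lemma 1 (Trees and Experts)** *Let $K,K_1,K_2$ be nonempty subsets of $Rs\mathbb B$.*

*(a) $\tau(K,s)\le R^2$.*

*(b) $H_T(K,5s)\lesssim\tau(K,s)\log(2+R+T)$. Conversely, if $K$ shatters a tree of depth $k$ with margin greater than $s$, then $H_k(K,s)\ge k\log2$. The converse does not require orthogonality.*

*(c) If $s'\ge s$, then $\tau(K,s)\lesssim(s'/s)^2(1+\tau(K,s'))\log^2(2+R)$.*

*(d) $\tau(K_1+K_2,s)\lesssim(1+\tau(K_1,s)+\tau(K_2,s))\log^3(2+R)$. If $K$ lies in an $m$-dimensional subspace, then $\tau(K,s)\lesssim m\log(2+R)$.*

*On the right-hand sides of (b) and (d), $\tau$ may be computed within any subspace containing the set.*

We use two classical theorems (see Pisier, 1989, Chapters 2, 3 and 5). Let $\xi$ be a standard Gaussian vector, and let $h_Q$ be the support function of $Q$.

- **The $\ell$-position** (Figiel and Tomczak-Jaegermann, and Pisier). For every origin-symmetric convex body $Q\subset\mathbb R^m$, with associated norm $\|\cdot\|_Q$, there is a positive definite $J$ with $\mathbb E\|J\xi\|_Q\le1$ and $\mathbb Eh_Q(J^{-1}\xi)\lesssim m\log(1+m)$.
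- **Sudakov's inequality.** A bounded set $Q$ can be covered by at most $\exp\big(C(\mathbb Eh_Q(\xi))^2/\rho^2\big)$ balls of radius $\rho$.

In the rest of this section, $R$ exceeds a sufficiently large absolute constant and $\Lambda=\log R$. The next lemma is the main geometric step. It says that, once a small subspace is removed, the tree dimension of a convex set decays at least as fast as $1/s$.

**Lemma 2 (Removing a Subspace)** *Let $X\subseteq R\mathbb B$ be compact and convex, and let $d=\tau(X,1)$. There is a subspace $E$ such that*
$$\dim E\lesssim(d+1)\Lambda^4,\qquad s\,\tau(X,s\mid E)\lesssim(d+1)\Lambda^5\quad\text{for all }s\ge1.$$

**Proof** Let $Q=X-X+\mathbb B$. By Lemma 1 and Eq. (7), there is a power of two $m\lesssim(d+1)\Lambda$ with $m\ge d$ and $m\ge10(H+1)$, where $H=H_m(Q,11)$.

For a subspace $V$ write $\omega(V)=\mathbb Eh_Q(P_V\xi)$. This is subadditive over orthogonal sums. By Jensen's inequality, the mean of $h_Q$ under a centered Gaussian law is monotone in the covariance.

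*Step 1: every $V$ with $m\le\dim V\le R^3$ has an $m$-dimensional subspace $V'$ with*
$$\omega(V\ominus V')\lesssim\Lambda\dim V.\tag{8}$$

Take the operator $J$ of the $\ell$-position of $P_VQ$, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$. Let $V'$ be spanned by its first $m$ eigenvectors. Presenting these vectors to the experts shows that $2P_{V'}Q$ is covered by $e^H$ cubes of side $44$.

By Markov's inequality, $J\xi\in2P_VQ$ with probability at least $1/2$. The density of $P_{V'}J\xi$ is at most $\alpha_m^{-m}$. Hence $1/2\le e^H(44/\alpha_m)^m$, so $\alpha_m\lesssim1$. Since $P_{V\ominus V'}\preceq\alpha_m^2J^{-2}$ on $V$, Eq. (8) follows.

*Step 2: there is a subspace $E_0$ with $\dim E_0\lesssim m\Lambda^3$ and $\Omega(E_0)\lesssim m\Lambda^4$, where*
$$\Omega(E)=\sup\{\omega(V):V\perp E,\ \dim V\le m\}.$$

Put $j=1+\log_2m$ and $m'=32j^2m$. Fix $E$ and write $\Omega=\Omega(E)$. Suppose that every extension $E^+$ of $E$ by fewer than $m'$ dimensions has $\Omega(E^+)>\Omega/2$. We show that $\Omega\lesssim m\Lambda^4$.

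Call a nonzero subspace *robust* if each of its subspaces of at least half its dimension has $\omega\ge\Omega/(2j)$. Any subspace of dimension at most $m$ with $\omega>\Omega/2$ contains a robust one. Otherwise we could repeatedly remove at least half of the remaining dimensions, and so split it into at most $j$ orthogonal pieces, each with $\omega<\Omega/(2j)$.

We can therefore choose mutually orthogonal robust subspaces $V_1,V_2,\ldots\perp E$ whose sum $V$ has dimension between $m'$ and $m'+m$. Take $V'$ from Step 1. As $\sum_i\operatorname{tr}(P_{V_i}P_{V'})=m$, some $i$ satisfies
$$\operatorname{tr}(P_{V_i}P_{V'})\le(m/m')\dim V_i.$$
This $V_i$ has a subspace $S$ of at least half its dimension with $\|P_{V'}P_S\|_{\rm op}^2\le2m/m'=1/(4j)^2$. Splitting $P_S\xi$ along $V'$ and $V\ominus V'$ gives
$$\frac{\Omega}{2j}\le\omega(S)\le\frac{\omega(V')}{4j}+\omega(V\ominus V')\le\frac{\Omega}{4j}+C\Lambda m'.$$
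Thus $\Omega\lesssim m\Lambda^4$.

As long as $\Omega(E)$ exceeds this bound, we can halve it by adding fewer than $m'$ dimensions. Since $\Omega(\{0\})\le3R\sqrt m$, we obtain $E_0$ after $O(\Lambda)$ extensions. Set $\Omega_0=\max\{\Omega(E_0),m\}$.

*Step 3: for a large absolute constant $C_0$ and each power of two $k\le m$, some extension $E_k$ of $E_0$ by at most $2m$ dimensions satisfies*
$$\tau(X,C_0\Omega_0/k\mid E_k)<k.\tag{9}$$

Suppose not, and put $s=C_0\Omega_0/k$ and $\nu=m/k$. We generate $\nu$ random paths, each of length $k$, and vectors $v^1,\dots,v^\nu\in Q$.

At stage $i$, let $S_i$ be the span of the tree vectors on the earlier paths. By supposition, $X$ shatters with margin $s$ a tree of depth $k$ that is orthogonal to $E_0$, $S_i$ and $v^1,\dots,v^{i-1}$. Fix a witness for each of its paths. We have $\omega(S_i)\le\Omega_0$, so Sudakov's inequality covers $P_{S_i}X$ by at most $2^{k/2}$ balls of radius $\rho\lesssim\Omega_0/\sqrt k$. Some ball contains the projected witnesses of at least $2^{k/2}$ paths.

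Choose one of these paths uniformly. Let $v^i$ be its witness minus the mean of the witnesses of these paths. Shift the thresholds accordingly, so that $v^i$ is a witness with margin $s$. Make all other choices deterministic functions of the earlier paths. Then
$$\mathbb E[v^i\mid\text{earlier paths}]=0,\qquad\|P_{S_i}v^i\|\le2\rho .$$
The concatenated paths give signs $e_1,\dots,e_m$ and orthonormal vectors $a_1,\dots,a_m$. Each sign string has probability at most $2^{-m/2}$.

Let $\bar v=\nu^{-1}\sum_iv^i\in Q$. If $t$ belongs to stage $i$, then
$$\nu\langle a_t,\bar v\rangle=\langle a_t,v^i\rangle+\zeta_t,\qquad\zeta_t=\sum_{l>i}\langle a_t,v^l\rangle.$$
Martingale differences are orthogonal, so
$$\mathbb E\sum_t\zeta_t^2=\sum_l\mathbb E\|P_{S_l}v^l\|^2\le4\nu\rho^2.$$
The expected number of indices with $|\zeta_t|\ge s/2$ is thus at most $16\nu\rho^2/s^2$. For large $C_0$ this is at most $m/200$, and also $11\nu<s/2$. With probability at least $1/2$ there are at most $m/100$ such indices.

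On this event the signs have a short description. Name an expert that predicts every $\langle a_t,\bar v\rangle$ to within $11$. The signs before $t$ determine $a_t$ and its threshold. Comparing $\nu$ times the prediction with the threshold recovers $e_t$ whenever $|\zeta_t|<s/2$. The expert and the set of wrong guesses therefore determine all the signs. There are at most $2^{m/10}$ subsets of $\{1,\dots,m\}$ of size at most $m/100$, so
$$1/2\le e^H\,2^{m/10}\,2^{-m/2}.$$
This contradicts $m\ge10(H+1)$ and proves Eq. (9).

Finally, let $E$ be the sum of the $E_k$. Then $\dim E\lesssim m\Lambda^3$. Suppose $s\ge1$ and $k'=\tau(X,s\mid E)\ge1$, and note that $k'\le d\le m$. Eq. (9), applied to the largest power of two $k\le k'$, gives $s<C_0\Omega_0/k$. Hence $sk'<2C_0\Omega_0\lesssim m\Lambda^4$. ■

Decay of order $1/s$ is what the online learner needs. The next lemma bounds the total depth of a sequence of cuts. Its proof, in Appendix B, uses the minimax and symmetrization method of Rakhlin et al. (2015), in the spirit of Bullins et al. (2026).

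**Lemma 3 (Bounding Total Depth)** *Let $Z$ be compact and convex with diameter at most $W$, where $W\ge2$. Assume $H_{2T}(Z,s)\le W/s$ for all $s\ge1$. There is a deterministic learner that chooses $z_t\in Z$, then receives $u_t\in\mathbb B$, and has the following guarantee. If $T'\le T$, $z\in Z$, and $\langle u_t,z_t-z\rangle\ge0$ for all $t\le T'$, then*
$$\sum_{t\le T'}\langle u_t,z_t-z\rangle\lesssim T+W\log W.$$

Say that a rule for proposing points *exhausts $X$ with margin $\gamma$ in $T$ rounds* if, whatever unit vectors $a_t$ it receives, no $x\in X$ satisfies $\langle a_t,x_t-x\rangle\ge\gamma$ for all $t\le T$. We now show that dilation handles the subspace removed in Lemma 2.

**Lemma 4 (Dilated Forward Steps)** *Let $X\subseteq\rho\mathbb B$ be compact and convex, and let $\gamma>0$. With suitable parameters, Eqs. (4)–(6) exhaust $X$ with margin $\gamma$ in at most*
$$C\,(1+\tau(X,\gamma))\log^C(3+\rho/\gamma)$$
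*rounds.*

**Proof** First let $X\subseteq R\mathbb B$ and $d=\tau(X,1)$. Take $E$ from Lemma 2 and $T=\lceil C_2(d+1)\Lambda^{11}\rceil$, with $C_2$ chosen below. Since $R$ is large, $T\le R^3$ and $s\,\tau(X,s\mid E)\le T$ for all $s\ge1$. Two points at distance $2s$ shatter a tree of depth one with margin $s$, so $P_{E^\perp}X$ has diameter at most $2T$.

Suppose the $\ell_1$ ball of radius $T$ in $\mathbb R^T$ shatters a tree of depth $k$ with margin $s$. Along a uniformly random path, each coordinate of $\sum_te_ta_t$ is a martingale whose squared increments sum to at most one. The sub-Gaussian maximal inequality gives
$$ks\le T\,\mathbb E\Big\|\sum_te_ta_t\Big\|_\infty\le T\sqrt{2\log(2T)}.$$
Also $M_1^{1/2}X\subseteq P_{E^\perp}X+\mathbb B$. Lemma 1(b) and Eq. (7) now give $H_{2T}(Z,11s)\lesssim T\Lambda^2/s$ for $s\ge1$. Lemma 3, applied to $Z/11$, provides a learner on $Z$ with total depth at most $C_1T\Lambda^3$, where $C_1$ is absolute. Set $\beta=1/(C_1\Lambda^3)\le1/2$.

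We claim that $X$ is exhausted with margin $40/\beta$. Suppose instead that some $x\in X$ satisfies all $T$ cuts with this margin. Put $y_t=\langle\hat a_t,x_t-x\rangle\ge0$. Subtracting $x$ from Eq. (4) gives
$$x_t-x=M_t^{-1}\Big(M_1^{1/2}(p_t-M_1^{1/2}x)-\sum_{i<t}(q_{t,i}-y_i)\hat a_i\Big).$$
Hence the point $z^{(k)}=(M_1^{1/2}x,y_1,\dots,y_{k-1},0,\dots,0)$ satisfies
$$y_t=\beta\langle u_t,z_t-z^{(k)}\rangle\qquad(t\le k).$$
If $\sum_{t<k}y_t\le T$, then $z^{(k)}\in Z$, and the learner's guarantee gives $\sum_{t\le k}y_t\le\beta C_1T\Lambda^3=T$. By induction, $\sum_{t\le T}y_t\le T$.

Write $\Sigma_t=M_t^{-1}$. At least nine tenths of the rounds have $y_t\le10$. As $y_t\ge40/\langle a_t,\Sigma_ta_t\rangle^{1/2}$, these rounds have $\langle a_t,\Sigma_ta_t\rangle\ge16$. Consider the potential
$$\Phi_t=\log\det\frac{I+\Sigma_t}{2}-\frac12\log\det\Sigma_t .$$
It is nonnegative by the arithmetic-geometric mean inequality, and $\Phi_1\le\Lambda\dim E$. The rank-one update formulas give
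$$\Phi_{t+1}-\Phi_t=\log\Big(1-\frac{\beta^2\theta_t}{1+\beta^2}\Big)+\frac12\log(1+\beta^2)\le\beta^2\Big(\frac12-\frac45\theta_t\Big),$$
where
$$\theta_t=\frac{\langle a_t,\Sigma_t^2(I+\Sigma_t)^{-1}a_t\rangle}{\langle a_t,\Sigma_ta_t\rangle}\ge\max\Big\{0,\ 1-\frac1{\langle a_t,\Sigma_ta_t\rangle}\Big\}.$$
The average of the $\theta_t$ is at least $\frac9{10}\cdot\frac{15}{16}$. Summing, we get $0\le\Lambda\dim E-\beta^2T/6$, so $T\lesssim(d+1)\Lambda^{11}$. This is a contradiction for large $C_2$.

For general $\rho$ and $\gamma$, take $R$ to be a large constant multiple of $(3+\rho/\gamma)^2$, and use $\sigma=\beta\gamma/40$ as the unit of length. Then $X/\sigma\subseteq R\mathbb B$, and Lemma 1(c) gives $\tau(X,\sigma)\lesssim\Lambda^8(1+\tau(X,\gamma))$. ■

We can now prove the convergence theorem.

**Theorem 5** *Let $f,r$ be convex and nonnegative, with $r(0)=0$. Assume Eq. (2) and $\|w^\star\|\le D$. Then DIBOS finds and certifies a point with $\phi(w)-\phi^\star\le\varepsilon$ after*
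$$\tilde O\Big(\max_{\delta\ge\varepsilon}\ \Delta_r\big(2L(\delta),D,\delta\big)\Big)$$
*queries.*

**Proof** Consider a phase that starts with $U-B\le\delta$. Then $L(\delta)\le\hat L\le\sqrt2L(\delta)$.

We first show that $\|\bar g\|\le2L(\delta)$. We have $\bar\ell\le f$ and $\bar\ell(w^\star)\ge B-r(w^\star)\ge f(w^\star)-\delta$. If $\bar g\ne0$, then along the ray from $w^\star$ in direction $\bar g$, the function $f$ takes the value $f(w^\star)+\delta$ within distance $2\delta/\|\bar g\|$. A subgradient at that point has norm at least $\|\bar g\|/2$. By Eq. (2), its norm is at most $L(\delta)$.

Since $L(\delta)/\delta$ is nonincreasing, $X$ lies in a ball of radius $O((1+N)\gamma)$ about the origin. It is also contained in the product of $K(\bar g,\delta)$ and an interval. By Lemma 1(c,d) and Lemma 4, it is exhausted with margin $\gamma$ in $\tilde O(\Delta_r(2L(\delta),D,\delta))$ rounds. The phase runs for the number of rounds given by Lemma 4.

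Let $U'$ and $B'$ be the bounds at the end of the phase, and suppose $U'-B'>\delta/2$. Let $\hat w$ attain the minimum defining $B'$. Then $\bar\ell(\hat w)+r(\hat w)\le B'\le U\le B+\delta$, so $\hat w\in K(\bar g,\delta)$. Comparison with $w=0$ gives $r(\hat w)\le\delta+2\hat LD$. Therefore $\hat x=(\hat w,r(\hat w)/\hat L)\in X$.

We check that $\hat x$ satisfies every cut. If $\|x_t-\tilde x_t\|\ge\gamma$, the projection inequality gives $\langle a_t,x_t-\hat x\rangle\ge\gamma$. Otherwise write $\phi(w_t)-B'=\theta\delta/2$, where $\theta>1$. Then
$$\langle(g_t,\hat L),\tilde x_t-\hat x\rangle\ge\phi(w_t)-\ell_t(\hat w)-r(\hat w)\ge\theta\delta/2.$$
Eq. (2) gives $\|g_t\|^2\le G^2+A(U+\theta\delta/2)\le\theta\hat L^2$, so $\|(g_t,\hat L)\|\le\sqrt2\,\theta\hat L$. It follows that $\langle a_t,\tilde x_t-\hat x\rangle\ge2\gamma$, and again $\langle a_t,x_t-\hat x\rangle\ge\gamma$. This contradicts exhaustion, so $U'-B'\le\delta/2$.

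It remains to count the phases. From $f(0)\le\phi^\star+\delta_0$ we get $\delta_0^2\le D^2(L(0)^2+A\delta_0)$. Hence $\delta_0\le DL(0)+AD^2\le(N+N^2)\varepsilon$, and there are $O(\log(3+N))$ phases. ■

By Lemma 1(a), the maximum in Theorem 5 is at most $1+4N^2$. The order obtained by Duchi and Singer thus corresponds to bounding every section by the whole ball. Alternating the queries of DIBOS and FOBOS gives the better of the two bounds at the cost of a factor of two.

**Corollary 6 (Lipschitz losses)** *If $A=0$, then $\tilde O(\Delta_r(G,D,\varepsilon))$ queries suffice.*

**Proof** Here $\|\bar g\|\le G$, so the proof above bounds the length of a phase by $\tilde O(\Delta_r(G,D,\delta))$. Let $w_g$ minimize $\langle g,\cdot\rangle+r$ on $D\mathbb B$. For $\delta\ge\varepsilon$, convexity gives
$$K(g,\delta)-w_g\subseteq(\delta/\varepsilon)\,(K(g,\varepsilon)-w_g).$$
Hence $\Delta_r(G,D,\delta)\le\Delta_r(G,D,\varepsilon)$. ■

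## 4. Optimality of DIBOS

Let $T_r^\star(G,D,\varepsilon)$ be the least $T$ for which some deterministic method guarantees $\min_{t\le T}\phi(w_t)-\phi^\star\le\varepsilon$. The guarantee must hold for every nonnegative convex $G$-Lipschitz $f$ such that $\phi$ has a minimizer in $D\mathbb B$, and for every choice of subgradients. The method may be tailored to $r$ and may query anywhere. Its output counts as a query.

Classical lower bounds use a fixed list of directions. In a tree, one deep direction may reveal the whole path above it, so those arguments do not apply directly. We instead use a resisting oracle, in the manner of Nemirovski and Yudin (1983), to turn any optimization method into a small family of experts.

**Theorem 7** *For every convex $r\ge0$ with $r(0)=0$ and every $\varepsilon\le GD$,*
$$T_r^\star(G,D,\varepsilon)=\tilde O\big(\Delta_r(G,D,\varepsilon)\big),\qquad T_r^\star(4G,2D,\varepsilon)\gtrsim\frac{\Delta_r(G,D,\varepsilon)}{\log^3(3+GD/\varepsilon)} .$$

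**Proof** The first bound is Corollary 6. For the second, fix a method with $T=T_r^\star(4G,2D,\varepsilon)$ queries. By Lemma 1(a), we may assume $T\le N^2$, where $N=GD/\varepsilon$. Fix $g$ with $\|g\|\le G$, and put $K=K(g,\varepsilon)$ and $s=3\varepsilon/G$. For unit vectors $a_1,\dots,a_j$ define
$$f_0(w)=\langle g,w\rangle+2G\max\{\|w\|,D\},$$
$$f_j(w)=f_0(w)+G\max\{0,\ s-\langle a_1,w\rangle,\ \dots,\ s-\langle a_j,w\rangle\}.$$
These functions are nonnegative, convex and $4G$-Lipschitz. Let $\mu=\min_{D\mathbb B}(f_0+r)$. Shrinking a point radially does not increase $r$, so
$$f_0(w)+r(w)\ge\mu+G\max\{0,\|w\|-D\}\qquad\text{for all }w.\tag{10}$$
The oracle returns a fixed subgradient of $f_0$ plus the gradient of the first maximal piece.

We define *admissible* sequences recursively. Let $w_1$ be the method's first query. Given $w_1,\dots,w_i$, the unit vector $a_i$ must be orthogonal to all of them. We answer $w_i$ according to $f_i$, and this determines $w_{i+1}$. At $w_i$, every piece $s-\langle a_l,\cdot\rangle$ with $l\ge i$ equals $s>0$. The answer is therefore also that of $f_j$ for every $j\ge i$.

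Say that an admissible sequence $a_1,\dots,a_j$ *fits* $w\in K$ if $\langle a_i,w\rangle\ge s$ for all $i$. In that case $f_j(w)+r(w)\le\mu+\varepsilon$. By Eq. (10), $f_j+r$ has a minimizer in $2D\mathbb B$. Its value at each of $w_1,\dots,w_j$ is at least $\mu+3\varepsilon$. The method's guarantee forces $j<T$.

Now fix $w\in K$ and a sequence of $k$ test vectors. Maintain an admissible sequence that fits $w$, initially empty, and let $V=\operatorname{span}(w_1,\dots,w_{j+1})$. When a test vector $a$ arrives, let $u$ be the unit vector along $P_{V^\perp}a$, if that projection is nonzero. If $|\langle u,w\rangle|\ge s$, append whichever of $\pm u$ fits $w$, update $V$, and repeat. When this stops, $|\langle P_{V^\perp}a,w\rangle|\le s$.

Fewer than $T$ vectors are appended in total. Give an expert their rounds and signs. Also give it the coordinates of $w$, to precision $s/T$, in the Gram–Schmidt basis of the queries. The expert can simulate the process and predict every $\langle a,w\rangle$ to within $2s$. Thus
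$$H_k(K,2s)\le T\log\big((2k+1)(2DT/s+2)\big).$$
Take $k=\tau(K,3s)\le N^2$. Lemma 1(b) gives $k\lesssim T\log(3+N)$, and Lemma 1(c) gives $\tau(K,\varepsilon/G)\lesssim T\log^3(3+N)$. Maximizing over $g$ completes the proof. ■

## 5. Derived Rates

In this section $A=0$ and $0<\lambda\le G$. Suppose every section $K(g,\varepsilon)$ with $\|g\|\le G$ lies within distance $\rho\le D$ of a subspace of dimension at most $m$. Then Lemma 1(a,d) gives
$$\Delta_r(G,D,\varepsilon)=\tilde O\big(1+m+G^2\rho^2/\varepsilon^2\big).\tag{11}$$

### 5.1 DIBOS with Trace Norm Regularization

Let $r(W)=\lambda\|W\|_*$ on $p\times p$ matrices, with the Frobenius norm as the Euclidean norm. Work in the singular bases of $g$, and let the first block correspond to singular values above $\lambda/2$. There are at most $4G^2/\lambda^2$ of these.

Take $W\in K(g,\varepsilon)$ and put $\eta=\|W\|_*-\|W_{11}\|_*$. Deleting the off-diagonal blocks does not increase the trace norm, so $\eta\ge\|W_{22}\|_*$. Comparing $W$ with its first block gives $\lambda\eta-\frac\lambda2\|W_{22}\|_*\le\varepsilon$. Hence $\eta\le2\varepsilon/\lambda$.

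The eigenvalues of $W_{11}W_{11}^\top+W_{12}W_{12}^\top$ are at most $D^2$ and dominate those of $W_{11}W_{11}^\top$. Therefore
$$\eta\ge\operatorname{tr}(W_{11}W_{11}^\top+W_{12}W_{12}^\top)^{1/2}-\|W_{11}\|_*\ge\|W_{12}\|^2/(2D).$$
The same holds for $W_{21}$, and $\|W_{22}\|^2\le D\eta$. The squared distance from $W$ to the first block is thus at most $10D\varepsilon/\lambda$. By Eq. (11),
$$\tilde O\Big(\frac{G^4}{\lambda^4}+\frac{G^2D}{\lambda\varepsilon}\Big)$$
queries suffice, for every $p$.

Conversely, let $\varepsilon\le\lambda D/2$, and let $g$ have the single nonzero entry $g_{11}=-\lambda$. Its section contains every matrix whose only nonzero column is the first, equal to $(D/2,v)$ with $\|v\|^2\le\varepsilon D/\lambda$. Hence $\Delta_r\ge\min\{p,G^2D/(\lambda\varepsilon)\}$. By Theorem 7, the dimension-free order $1/\varepsilon$ is optimal up to logarithms.

### 5.2 DIBOS with $\ell_1$ Regularization

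Let $r(w)=\lambda\|w\|_1$. At most $4G^2/\lambda^2$ coordinates have $|g_i|>\lambda/2$. Zeroing the other coordinates of $w\in K(g,\varepsilon)$ shows that their $\ell_1$ norm is at most $2\varepsilon/\lambda$. Eq. (11) gives $\tilde O(G^2/\lambda^2)$ queries, which is polylogarithmic in $1/\varepsilon$ and independent of $n$.

### 5.3 A Regularizer That Requires Trees

Fixed orthonormal frames cannot replace trees in Eq. (3). Assign distinct basis vectors to the nodes of a binary tree of depth $k\ge2$. Let $Y$ be the convex hull of the signed sums $\sum_te_ta_t$ along its paths. Take $r=2\operatorname{dist}(\cdot,Y)$, $G=\varepsilon=1$ and $D=\sqrt k$. Since $Y\subseteq K(0,1)$, we have $\Delta_r>k$. Comparing a point with its projection onto $Y$ shows that every section lies in $Y+\mathbb B$.

Suppose a section shatters fixed orthonormal vectors $c_1,\dots,c_m$ with margin one, and let $P$ project onto their span. Give a node with vector $a$ the weight $\|Pa\|^2$, so that the weights sum to $m$. Call a node heavy if its subtree has weight at least $1/k$. There are at most $mk^2$ heavy nodes.

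Each path sum consists of a heavy prefix and a remainder. The prefix has norm at most $\sqrt k$ and takes at most $2mk^2+1$ values. By the Cauchy–Schwarz inequality, the projection of the remainder has norm at most one. Averaging over random signs gives
$$m\le\mathbb E\,h_{Y+\mathbb B}\Big(\sum_ie_ic_i\Big)\le\sqrt{2k\log(2mk^2+1)}+2\sqrt m .$$
Thus $m\lesssim\sqrt{k\log k}$, whereas Theorem 7 gives a lower bound of order $k/\log^3k$.

## 6. Conclusions and Future Work

We have replaced the regularizer-independent bound for FOBOS with a bound determined by the sections of $r$. For Lipschitz losses, it characterizes the deterministic oracle complexity of every convex regularizer, up to dimension-free logarithmic factors and constant changes in $G$ and $D$.

Several limitations remain. Unlike the FOBOS update, DIBOS uses function values. Its subspace and its learner come from existence arguments, and the power of the logarithm is large. We make no claim about stochastic subgradients or online regret. It would be interesting to know whether the lower bound extends to randomized methods, and for which regularizers the optimal rate can be attained in polynomial time.

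## Appendix A. Proof of Lemma 1

(a) Follow a path on which $e_tb_t\ge0$ for all $t$. Its witness has $e_t\langle a_t,w\rangle\ge s$ for $k$ orthonormal vectors, so $ks^2\le R^2s^2$.

(b) Let $k=\tau(K,s)$, and partition the real line into cells of length $s/(k+1)$. To predict for $w\in K$, maintain a set $S\ni w$ and a subspace $E$, initially $K$ and $\{0\}$. Given a test vector $a\notin E$, let $u$ be the unit vector along $P_{E^\perp}a$. For a cell $I$, put $S_I=\{x\in S:\langle u,x\rangle\in I\}$. Call $I$ *full* if $S_I$ is nonempty and
$$\tau(S_I,s\mid E+\mathbb Ru)=\tau(S,s\mid E).$$
Two full cells cannot be separated by a gap of $2s$, since their trees could then be joined under a root labeled $u$. All full cells therefore lie in an interval of length $4s$.

If the cell of $\langle u,w\rangle$ is full, any point of that interval predicts $\langle u,w\rangle$ to within $4s$. Otherwise, record the round and the cell $I$ as advice, and replace $(S,E)$ by $(S_I,E+\mathbb Ru)$. This lowers $\tau(S,s\mid E)$, so it happens at most $k$ times. The recorded cells determine $P_Ew$ to within $s$, so the total prediction error is at most $5s$. There are at most $\big(1+T(2R(k+1)+2)\big)^k$ advice strings. Each defines an expert, and (a) gives the stated bound.

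For the converse, one expert cannot be accurate for the witnesses of two different paths. At the node where the paths split it makes a single prediction, while the two true values differ by more than $2s$.

(c) Fix a tree of depth $k=\tau(K,s)\ge1$ and a witness for each leaf. For any set $S$ of at least two leaves, some node has at least $|S|/(2k)$ leaves of $S$ below each child. To see this, always descend to the child with more leaves of $S$. The $k$ discarded children together hold $|S|-1$ of them.

Let $j=\lceil(11s'/s)^2\rceil$, and suppose $|S|\ge(2k)^j$. Start from $S_0=S_0'=S$. At step $i\le j$, take a node as above for $S_{i-1}$, with vector $a_i$ and threshold $b_i$. Choose a sign $e_i$ such that at least half of the leaves in $S'_{i-1}$ have witnesses with $e_i(\langle a_i,w\rangle-b_i)\le0$. Let $S_i'$ consist of those leaves, and let $S_i$ consist of the leaves of $S_{i-1}$ below the child $e_i$.

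The chosen nodes lie on one path, so $j^{-1/2}\sum_ie_ia_i$ is a unit vector. It separates the witnesses of $S_j$ and $S'_j$ by a gap of at least $s\sqrt j\ge11s'$. Both sets have at least $|S|(2k)^{-j}$ leaves.

Starting from all $2^k$ leaves and recursing, we obtain a tree, not necessarily orthogonal, of depth $\lfloor k/(j\log_2(2k))\rfloor$. It is shattered with margin greater than $5s'$. By (a) and (b), its depth is $\lesssim\tau(K,s')\log(2+R)$, which proves (c).

(d) Parts (a) and (b) and Eq. (7) give
$$\tau(K_1+K_2,11s)\lesssim\big(\tau(K_1,s)+\tau(K_2,s)\big)\log(2+R).$$
Now apply (c). For the last claim, $K$ has an $(s/2)$-net with at most $(1+4R)^m$ points. Use these points as experts in the converse part of (b). ■

## Appendix B. Proof of Lemma 3

By compactness, there is a finite set $\mathcal A$ of affine functions, with slopes in $\mathbb B$ and absolute values at most $W+1$ on $Z$, with the following property. For all $u\in\mathbb B$ and $z'\in Z$, some $\ell\in\mathcal A$ satisfies
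$$\ell(z)\le\langle u,z-z'\rangle\le\ell(z)+1\qquad\text{for all }z\in Z.$$
The learner rounds $\langle u_t,\cdot-z_t\rangle$ to such a function $\ell_t$.

Call $z\in Z$ *feasible* if $\ell_t(z)\le0$ for all $t\le T$. Let $V_T(\ell_{1:T})$ be the maximum of $\frac18\sum_t|\ell_t(z)|$ over feasible $z$, or $-T(W+1)$ if there is none. Define
$$V_{t-1}(\ell_{1:t-1})=\min_{z\in Z}\max_{\ell\in\mathcal A}\big[\ell(z)+V_t(\ell_{1:t-1},\ell)\big].$$
The learner plays a minimizer, which ensures $\sum_t\ell_t(z_t)+V_T\le V_0$. Since $\ell_t(z_t)\ge-1$, the total depth in the lemma is at most $8(V_0+T)$ when $T'=T$. The case $T'<T$ follows by continuing with $u_t=0$. It remains to bound $V_0$.

Applying the minimax theorem in each round gives distributions $\pi_t$ on $\mathcal A$, depending on $\ell_{1:t-1}$, such that, with $\ell_t\sim\pi_t$,
$$V_0=\mathbb E\Big[\sum_t\min_{z\in Z}\mathbb E_{\ell\sim\pi_t}\ell(z)+V_T\Big].$$
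Generate $\ell_t$ by drawing two independent functions from $\pi_t$ and selecting one with a fair coin. Call the other $\ell'_t$. Given $\ell_{1:T}$, the function $\ell'_t$ has law $\pi_t$. Hence
$$V_0\le\mathbb E\max_{z\text{ feasible}}\sum_t\Big(\ell'_t(z)+\tfrac18|\ell_t(z)|\Big),\tag{12}$$
where an empty maximum is read as $0$.

Fix $s\in\{1,2,4,\dots\}$ with $s\le W$. Take a family of at most $e^{W/s}$ experts of accuracy $s$. In each round, show them both slopes before the coin is tossed. After adding the known intercepts, an expert has predictions $c_t$ for $\ell_t(z)$ and $c_t'$ for $\ell'_t(z)$. Let $Y_s$ be the maximum, over all experts, of $0$ and the two sums
$$\sum_t\big(\mathbf 1[c'_t>s]-2\cdot\mathbf 1[c_t>s]\big),\qquad\sum_t\big(\mathbf 1[c_t<-3s]-2\cdot\mathbf 1[c'_t<-3s]\big).$$
Given everything before the coin toss, a summand is either nonpositive or equally likely to be $1$ and $-2$. Since $\frac12(\frac32+\frac49)\le1$, each sum $S$ has $\mathbb E(3/2)^S\le1$. It follows that $\mathbb EY_s\lesssim W/s$.

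Fix a feasible $z$. Let $n_+(x)$, $n_-(x)$ and $n_0(x)$ count the rounds with $\ell'_t(z)>x$, with $\ell'_t(z)<-x$, and with $\ell_t(z)<-x$, respectively. An expert that is accurate for $z$ has $c_t\le s$ in every round. The two sums for this expert give
$$n_+(2s)\le Y_s,\qquad n_0(4s)\le2n_-(2s)+Y_s .$$
Both left-hand sides vanish for $s>W$. Integrating the counts over dyadic intervals, with $[x]_+=\max\{0,x\}$, yields
$$\sum_t[\ell'_t(z)]_+\le2T+2\sum_ssY_s,\qquad\sum_t[-\ell'_t(z)]_+\ge\sum_ss\,n_-(2s),$$
$$\sum_t|\ell_t(z)|\le4T+4\sum_ss\,n_0(4s)\le4T+8\sum_t[-\ell'_t(z)]_++4\sum_ssY_s .$$
The maximum in Eq. (12) is therefore at most $3T+3\sum_ssY_s$. There are $O(\log W)$ scales, so $V_0\lesssim T+W\log W$. ■
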